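# One Integral for the Continuity of State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lyu, and Erichson showed that a discretized state-space model approaches its continuous-time counterpart at first order, with an explicit constant that distinguishes S4 from S6. Their proof applies Grönwall's inequality twice and treats the bilinear rule separately, through the convergence theory of the trapezoidal method. We give a shorter proof that needs neither tool. The bilinear rule is exactly a zero-order hold with a matrix-valued step size. Under either rule, the discrete state is therefore an explicit integral of the same form as the continuous state, and subtracting the integrands proves the theorem. The resulting constant is never larger than the original one, and for the zero-order hold it is optimal up to a factor of two.

## 1 Introduction

State-space models (SSMs) such as S4 (Gu et al., 2022) and S6 (Gu and Dao, 2023) are designed as differential equations but run as recursions. The distance between these two descriptions determines how far continuous-time intuition can be trusted. Yu, Lyu, and Erichson (2026) measure this distance by sampling a fixed input on finer and finer grids. Their main theoretical result, Lemma 1 of their paper, bounds the error of both the zero-order hold (ZOH) and the bilinear rule. Their estimates for S4 and S6 are special cases.

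Their proof, the only earlier one we know, derives a differential equation for the error and splits it into four terms. One term contains the unknown state, so Grönwall's inequality is used first on the state and then on the error. The bilinear rule needs a further argument, based on local truncation error, stability, and a global convergence theorem. Yet an SSM is linear in its state and involves only one state matrix. This suggests a question:

> *Can the refinement error be read directly from a formula for the state?*

It can, and the argument answers three smaller questions.

- **Are the two rules really different?** Both are zero-order holds, once the step size may be a power series in the state matrix.
- **What does the recursion compute?** These step sizes commute, so the unrolled recursion is a single variation-of-constants integral.
- **How large is the error?** The discrete and continuous integrands are products of three known factors, which we compare one at a time.

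Appendix A discusses earlier work, including the classical origins of the first two observations. Our contributions are the following.

1. We prove the theorem of Yu et al. (2026) under its original hypotheses, with one estimate covering both rules. The proof uses no differential inequality, no a priori bound on the state, and no convergence theorem for numerical methods.
2. The proof removes an exponential factor from the selective part of the constant and makes the bilinear remainder explicit. As a supplement, we show that exactly a factor of two remains to be gained for ZOH.

## 2 The continuous model and its discretizations

We use the setting of Yu et al. (2026), and write $\|\cdot\|$ for the Euclidean norm and its operator norm. Let $\mathbf A\in\mathbb R^{n\times n}$, $\mathbf B:\mathbb R\to\mathbb R^{n\times1}$, $\mathbf C:\mathbb R\to\mathbb R^{1\times n}$, $D\in\mathbb R$, and $\Delta:\mathbb R\to(0,\infty)$. An input $u:[0,1]\to\mathbb R$ drives the system

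$$
\mathbf x'=\Delta(u)\bigl(\mathbf A\mathbf x+\mathbf B(u)u\bigr),\qquad y=\mathbf C(u)\mathbf x+Du,\qquad \mathbf x(0)=\mathbf 0. \tag{1}
$$

For $0<\tau<1$, put $u_j=u(\tau j)$ and $h_j=\tau\Delta(u_j)$. The discrete model is

$$
\mathbf x^\tau_{j+1}=\overline{\mathbf A}_j\mathbf x^\tau_j+\overline{\mathbf B}_ju_j,\qquad y^\tau_j=\mathbf C(u_j)\mathbf x^\tau_j+Du_j,\qquad \mathbf x^\tau_0=\mathbf 0, \tag{2}
$$

with coefficients given by one of two rules:

$$
\begin{aligned}
&\textbf{(ZOH)} && \overline{\mathbf A}_j=e^{h_j\mathbf A}, && \overline{\mathbf B}_j=\int_0^{h_j}e^{s\mathbf A}\,ds\;\mathbf B(u_j),\\
&\textbf{(Bilinear)} && \overline{\mathbf A}_j=\bigl(\mathbf I-\tfrac{h_j}2\mathbf A\bigr)^{-1}\bigl(\mathbf I+\tfrac{h_j}2\mathbf A\bigr), && \overline{\mathbf B}_j=h_j\bigl(\mathbf I-\tfrac{h_j}2\mathbf A\bigr)^{-1}\mathbf B(u_j).
\end{aligned} \tag{3}
$$

For invertible $\mathbf A$, the integral equals the usual expression $\mathbf A^{-1}(e^{h_j\mathbf A}-\mathbf I)$. In S4, the maps $\mathbf B$, $\mathbf C$, and $\Delta$ are constant. In S6,

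$$
\mathbf B(u)=\mathbf W_{\mathbf B}u,\qquad \mathbf C(u)=\mathbf W_{\mathbf C}u,\qquad \Delta(u)=\operatorname{softplus}(w_\Delta u+b_\Delta).
$$

## 3 How far is the recursion from the differential equation?

Let $\varphi(\lambda)=\int_0^1e^{\lambda r}\,dr$, so that $\varphi(0)=1$ and $\varphi(\lambda)=(e^\lambda-1)/\lambda$ for $\lambda>0$.

**Lemma 1.** Suppose that $u$, $\mathbf B$, and $\Delta$ are Lipschitz with constants $L_u$, $L_B$, and $L_\Delta$. Let $M_u,M_B,M_C,M_\Delta$ be upper bounds on $[0,1]$ for $|u|$, $\|\mathbf B(u)\|$, $\|\mathbf C(u)\|$, and $\Delta(u)$, respectively. Set

$$
\lambda=M_\Delta\|\mathbf A\|,\qquad M_f=M_BM_u,\qquad L_f=(L_BM_u+M_B)L_u.
$$

Then both rules in (3) satisfy, uniformly in $1\le k\le\lfloor1/\tau\rfloor$,

$$
|y_k^\tau-y(\tau k)|\le K\tau+\mathcal O(\tau^2),\qquad K=M_C\bigl(M_\Delta L_f\,\varphi(\lambda)+L_\Delta L_uM_f\,e^\lambda\bigr). \tag{4}
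$$

For ZOH, the bound holds for every $0<\tau<1$ without the $\mathcal O(\tau^2)$ term.

All proofs are in Appendix B. In this notation, the constant in Lemma 1 of Yu et al. (2026) is

$$
K_0=M_C\bigl(M_\Delta L_f+L_\Delta L_uM_f\,e^\lambda\bigr)\varphi(\lambda).
$$

Since $\varphi(\lambda)\ge1$, we have $K\le K_0$, so their theorem follows in full.

As in the original result, the bilinear remainder refers to $\tau\to0^+$. Inequality (8) below makes it explicit whenever $\tau\lambda\le1$. At larger steps, the inverses in (3) may fail to exist. On any set of such steps where they are uniformly bounded, (4) holds trivially: there are fewer than $\lambda$ updates, so the error is bounded, and $1<\lambda^2\tau^2$.

**Corollary 1.** For an S4 system,

$$
|y_k^\tau-y(\tau k)|\le\|\mathbf C\|\,\|\mathbf B\|\,L_u\,\Delta\,\varphi(\Delta\|\mathbf A\|)\,\tau+\mathcal O(\tau^2).
$$

**Corollary 2.** For an S6 system, with $M_\Delta=\operatorname{softplus}(|w_\Delta|M_u+b_\Delta)$ and $\lambda=M_\Delta\|\mathbf A\|$,

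$$
|y_k^\tau-y(\tau k)|\le\|\mathbf W_{\mathbf C}\|\,\|\mathbf W_{\mathbf B}\|\,M_u^2L_u\bigl(2M_\Delta\varphi(\lambda)+|w_\Delta|M_ue^\lambda\bigr)\tau+\mathcal O(\tau^2).
$$

The first is Corollary 1 of Yu et al. (2026). The second implies their Corollary 2, which has $e^\lambda\varphi(\lambda)$ in place of $e^\lambda$.

## 4 Beyond simplicity: How much does the short proof lose?

The proof bounds the time since the last sample by $\tau$, although its average is $\tau/2$. For ZOH, this is the only loss in the worst case.

**Proposition 1.** Under the hypotheses of Lemma 1, the ZOH error is at most $K\tau/2$. For any prescribed positive values of $\|\mathbf A\|,M_u,M_B,M_C,M_\Delta$ and nonnegative values of $L_B,L_\Delta$, no factor smaller than $1/2$ is valid for all systems, Lipschitz inputs, and step sizes.

In particular, the factor $e^\lambda$ in the selective term is necessary at this level of generality. The results of Section 3 do not depend on this proposition.

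## 5 Conclusion

The continuous model and both of its discretizations are described by one integral formula. Their distance can therefore be estimated from the coefficients alone, with no need to follow an error from step to step. This shortens the proof of the refinement theorem and sharpens its constant.

## Appendix A: Related Work

**Refinement of state-space models.** The problem, the theorem, and its specializations to S4 and S6 are due to Yu et al. (2026). We keep two ingredients of their proof: holding the input constant between samples, and the Lipschitz estimate for $\mathbf B(u)u$. Liu and Lin (2026) prove second-order convergence of a different selective scheme by accumulating local defects, under stronger smoothness assumptions. Humphries and Midgley (2026) compare two discrete runs of a stable scalar cell with perturbed step sizes.

**Integral representations.** Variation of constants is classical. Muca Cirone et al. (2024) use integral representations of selective SSMs to study expressivity. Lahoti et al. (2026) derive ZOH and other rules from the variation-of-constants formula on one interval.

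**Modified step sizes.** Viewing a numerical method as the exact flow of a nearby equation is the principle of backward error analysis (Hairer et al., 2006, Chapter IX). For the bilinear rule, the scalar relation is known as frequency warping (Oppenheim and Schafer, 2010). Cieśliński (2013) makes the midpoint and trapezoidal rules exact on linear systems by using the matrix step $2\mathbf A^{-1}\tanh(h\mathbf A/2)$. Step 1 below is that relation read backwards. Our contribution is to combine these known identities into a single estimate for the refinement error.

## Appendix B: Proofs of the Results

We put both rules in exponential form, write the two states as integrals, and subtract. Throughout, let

$$
\delta(t)=\Delta(u(t)),\qquad \mathbf f(t)=\mathbf B(u(t))u(t).
$$

Then $0<\delta\le M_\Delta$ and $\|\mathbf f\|\le M_f$, and the two functions are Lipschitz with constants $L_\Delta L_u$ and $L_f$.

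### Proof of Lemma 1

**Step 1: Both rules are exponential.** We find matrices $\mathbf G_j$, each a power series in $\mathbf A$, such that

$$
\overline{\mathbf A}_j=e^{\tau\mathbf A\mathbf G_j},\qquad
\overline{\mathbf B}_j=\int_0^\tau e^{s\mathbf A\mathbf G_j}\mathbf G_j\,ds\;\mathbf B(u_j),\qquad
\|\mathbf G_j-\delta(\tau j)\mathbf I\|\le\varepsilon. \tag{5}
$$

For ZOH, take $\mathbf G_j=\delta(\tau j)\mathbf I$ and $\varepsilon=0$. For the bilinear rule, let $\tau\lambda\le1$. On the unit disk, the function $g(z)=\operatorname{artanh}(z)/z=\sum_{i\ge0}z^{2i}/(2i+1)$ satisfies

$$
e^{2zg(z)}=\frac{1+z}{1-z},\qquad \int_0^1e^{2szg(z)}g(z)\,ds=\frac{e^{2zg(z)}-1}{2z}=\frac1{1-z}.
$$

These are identities of power series, so we may substitute $\mathbf Z=h_j\mathbf A/2$, whose norm is at most $\tau\lambda/2\le1/2$. This gives (5) with $\mathbf G_j=\delta(\tau j)g(\mathbf Z)$ and $\varepsilon=M_\Delta(\tau\lambda)^2/9$, because $\|g(\mathbf Z)-\mathbf I\|\le\frac13\sum_{i\ge1}\|\mathbf Z\|^{2i}\le(\tau\lambda)^2/9$.

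**Step 2: Both states are integrals.** Fix $T=\tau k\le1$. For $t\in[\tau j,\tau(j+1))$, set $\mathbf G(t)=\mathbf G_j$ and $\hat{\mathbf f}(t)=\mathbf f(\tau j)$. With $\mathbf P(t)=\mathbf A\int_t^T\delta$ and $\mathbf Q(t)=\mathbf A\int_t^T\mathbf G$, we have

$$
\mathbf x(T)=\int_0^Te^{\mathbf P}\delta\,\mathbf f\,dt,\qquad \mathbf x_k^\tau=\int_0^Te^{\mathbf Q}\mathbf G\,\hat{\mathbf f}\,dt. \tag{6}
$$

The first formula follows from $(e^{\mathbf P}\mathbf x)'=e^{\mathbf P}\delta\mathbf f$. For the second, power series in $\mathbf A$ commute, so at $t=\tau(j+1)-s$ with $0<s\le\tau$,

$$
e^{\mathbf Q(t)}=\overline{\mathbf A}_{k-1}\cdots\overline{\mathbf A}_{j+1}\,e^{s\mathbf A\mathbf G_j}.
$$

By (5), the $j$th interval thus contributes $\overline{\mathbf A}_{k-1}\cdots\overline{\mathbf A}_{j+1}\overline{\mathbf B}_ju_j$. The sum of these terms is the unrolled recursion (2).

**Step 3: Subtract.** The two integrands in (6) differ by

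$$
e^{\mathbf Q}\mathbf G(\hat{\mathbf f}-\mathbf f)+e^{\mathbf Q}(\mathbf G-\delta\mathbf I)\mathbf f+(e^{\mathbf Q}-e^{\mathbf P})\delta\mathbf f. \tag{7}
$$

Put $m=M_\Delta+\varepsilon$, $\mu=m\|\mathbf A\|$, $\rho=L_\Delta L_u\tau+\varepsilon$, and $r=T-t$. Then

$$
\delta,\|\mathbf G\|\le m,\qquad \|\mathbf G-\delta\mathbf I\|\le\rho,\qquad \|\hat{\mathbf f}-\mathbf f\|\le L_f\tau.
$$

Hence $\|\mathbf P\|,\|\mathbf Q\|\le\mu r$ and $\|\mathbf Q-\mathbf P\|\le\|\mathbf A\|\rho r$. Since $\mathbf P$ and $\mathbf Q$ commute,

$$
\|e^{\mathbf Q}-e^{\mathbf P}\|=\Bigl\|(\mathbf Q-\mathbf P)\int_0^1e^{(1-s)\mathbf P+s\mathbf Q}\,ds\Bigr\|\le\|\mathbf A\|\rho r\,e^{\mu r}.
$$

The norm of (7) is therefore at most $mL_f\tau\,e^{\mu r}+\rho M_f(1+\mu r)e^{\mu r}$. Integrate over $0\le r\le1$, noting that $(1+\mu r)e^{\mu r}$ is the derivative of $re^{\mu r}$. As $y_k^\tau-y(T)=\mathbf C(u_k)(\mathbf x_k^\tau-\mathbf x(T))$, we obtain

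$$
|y_k^\tau-y(\tau k)|\le M_C\bigl(mL_f\,\varphi(\mu)\,\tau+\rho M_f\,e^\mu\bigr). \tag{8}
$$

The right side does not depend on $k$. For ZOH, $\varepsilon=0$ and it equals $K\tau$. For the bilinear rule, each of $m,\mu,\rho$ changes by $\mathcal O(\tau^2)$, so it equals $K\tau+\mathcal O(\tau^2)$. $\square$

The two corollaries follow by substitution.

### Proof of Corollary 1

In (4), take $L_B=L_\Delta=0$, $M_B=\|\mathbf B\|$, $M_C=\|\mathbf C\|$, and $M_\Delta=\Delta$. $\square$

### Proof of Corollary 2

Softplus is increasing and $1$-Lipschitz, so the stated $M_\Delta$ and $L_\Delta=|w_\Delta|$ are admissible. Take $L_B=\|\mathbf W_{\mathbf B}\|$, $M_B=\|\mathbf W_{\mathbf B}\|M_u$, and $M_C=\|\mathbf W_{\mathbf C}\|M_u$. Then $M_f=\|\mathbf W_{\mathbf B}\|M_u^2$ and $L_f=2\|\mathbf W_{\mathbf B}\|M_uL_u$, and (4) is the claimed bound. $\square$

### Proof of Proposition 1

**Upper bound.** Let $\omega(t)=t-\tau\lfloor t/\tau\rfloor$ and $\Omega(t)=\int_t^T\omega$. For ZOH,

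$$
\|\hat{\mathbf f}-\mathbf f\|\le L_f\omega,\qquad \|\mathbf G-\delta\mathbf I\|\le L_\Delta L_u\omega,\qquad \|\mathbf Q-\mathbf P\|\le\|\mathbf A\|L_\Delta L_u\Omega.
$$

As in Step 3, the norm of (7) is then at most

$$
M_\Delta L_f\,e^{\lambda(T-t)}\omega+L_\Delta L_uM_f\,e^{\lambda(T-t)}(\omega+\lambda\Omega). \tag{9}
$$

On each sampling interval, $\omega$ increases with mean $\tau/2$ and the exponential is nonincreasing. Thus $\int_0^Te^{\lambda(T-t)}\omega\,dt\le\varphi(\lambda)\tau/2$. Also, $e^{\lambda(T-t)}(\omega+\lambda\Omega)$ has antiderivative $-e^{\lambda(T-t)}\Omega$, so its integral is $e^{\lambda T}T\tau/2\le e^\lambda\tau/2$. The output error is therefore at most $K\tau/2$.

**Optimality.** Take $n=1$, $\mathbf A>0$, $\mathbf C\equiv M_C$, $\tau=1/k$, and

$$
\begin{gathered}
u(t)=M_u-L_u(1-t),\qquad \mathbf B(v)=M_B+L_B(v-M_u),\\
\Delta(v)=\max\{M_\Delta+L_\Delta(v-M_u),\,M_\Delta/2\}.
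\end{gathered}
$$

For small $L_u>0$, the four suprema equal their prescribed values, and

$$
\delta-\mathbf G=L_\Delta L_u\omega,\qquad \mathbf P-\mathbf Q=\mathbf AL_\Delta L_u\Omega.
$$

Fix $k$ and let $L_u\to0$. Uniformly in $t$, we have $\mathbf f-\hat{\mathbf f}=(1+o(1))L_f\omega$, while $\mathbf f\to M_f$, both $\delta$ and $\mathbf G$ tend to $M_\Delta$, and both $\mathbf P$ and $\mathbf Q$ tend to $\lambda(1-t)$. All three terms in (7) are nonpositive, and their sum is $-(1+o(1))$ times (9). The output error at $T=1$ is thus asymptotic to $M_C$ times the integral of (9).

Finally, $\tau^{-1}\int_0^1e^{\lambda(1-t)}\omega\,dt\to\varphi(\lambda)/2$ as $k\to\infty$. Taking the two limits in this order, the ratio of the error to $K\tau$ tends to $1/2$. $\square$

## Appendix C: Limitations

Step 2 uses the fact that the input changes the state matrix only through a scalar factor. This is the setting of the original theorem, but the formula does not extend as written to noncommuting state matrices. The examples in Proposition 1 have an unstable state matrix, so they do not rule out better constants for stable systems. We do not revisit the empirical findings of Yu et al. (2026).
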